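# Pruning Layers Is Training When Depth Dominates Width in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a random ReLU residual network with branches scaled by $1/\sqrt{depth}$ can be trained by deleting whole layers, with the same asymptotic result as training all of its residual weights. Each layer is deleted with odds tilted by its gradient saliency. After any fixed number of rounds, the outputs, hidden features and backpropagated gradients have the same deterministic limit as under Depth-$\mu$P SGD with weight decay and Gaussian noise. This equivalence holds for all learning rates if and only if $depth/width\to\infty$. When $depth/width\to0$, every subnetwork has the covariance of an untrained network. The width and depth limits therefore do not commute under pruning: one order gives no learning, and the other gives feature learning.

## 1. Introduction

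Hayou and Yang (2023) proved that a residual network (ResNet) of width $n$ and depth $L$, with branches scaled by $L^{-1/2}$, has a single limit at initialization however $n$ and $L$ diverge. Their motivation was to learn whether the shape of a large network affects its behaviour, and they left open what happens once it learns. Later positive results (Hayou, 2023; Zhang and Hayou, 2026) suggest that the ratio $L/n$ plays no role in this architecture.

Their proof takes depth to infinity first. In that limit the network sees only sums of many consecutive weight matrices. A sum can be changed by moving its terms, which is what training does, or by choosing which terms to keep. Can the second operation replace the first?

We show that it can exactly when $L/n\to\infty$. A rule that computes one score per layer, deletes layers at random and rescales the survivors by a common constant reproduces the dynamics of noisy SGD on all $n^2L$ weights. The agreement covers every step, every relative depth, and both training and test inputs. In the opposite regime $L/n\to0$, no pruning rule learns anything, even with full knowledge of the weights.

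The proof compares likelihood ratios. Relative to a run that ignores the data, both procedures have log-likelihood of order $n$. Up to $\varepsilon n$, both are bounded by the same function of finitely many block sums of the weights, and concentration then forces the limits to agree. All proofs are in the appendix.

## 2. Related Work

### 2.1 Joint width and depth limits

*At initialization.* The limits do not commute for shaped multi-layer perceptrons (Li et al., 2022). They do for scaled ResNets (Hayou and Yang, 2023), including general deterministic branch scales (Hayou, 2023). Our branch scales are chosen after seeing the weights.

*During training.* The Depth-$\mu$P limit was derived with width taken first by Yang et al. (2024) and Bordelon et al. (2024). Yao et al. (2025) study it under smoothness and nondegeneracy assumptions. Zhang and Hayou (2026) prove commutativity for trained linear networks. For two-layer blocks with $1/L$ scaling, joint limits are proved by Chizat (2025) and Chaintron et al. (2026a,b), who also exploit averaging across layers. Maass and Chizat (2026) relate dropout to gradient masking in large ResNets. In all of these works, learning comes from weight updates.

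### 2.2 Pruning random networks

ResNets tolerate the removal of layers (Veit et al., 2016), and layer pruning at initialization has been studied empirically (Jordao et al., 2023). Our score is a signed version of the first-order criterion of Molchanov et al. (2017). Random networks contain accurate subnetworks (Ramanujan et al., 2020), as proved for the removal of individual weights by Malach et al. (2020) and Burkholz (2022), and for greedy neuron selection by Ye et al. (2020). Those theorems concern approximation. We identify the dynamics of a pruning algorithm with those of weight training, and we know of no earlier result of this kind for layers.

The mechanism is related to random-direction gradient estimates (Nesterov and Spokoiny, 2017) and to neuron birth–death dynamics (Rotskoff et al., 2019).

## 3. Setup and Definitions

We write $\|\cdot\|$ for Euclidean and operator norms, $\langle x,y\rangle_n=x^\top y/n$, $\|x\|_n=\|x\|/\sqrt n$, and $A\cdot B=\operatorname{tr}(A^\top B)$. A *Ginibre* matrix is $n\times n$ with iid $\mathcal N(0,1/n)$ entries. Let $\phi$ be the ReLU. The network with weights $V=(V_l)_{l\le L}$ is

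$$
Y_0(a)=W_{in}a,\qquad Y_l(a)=Y_{l-1}(a)+\tfrac1{\sqrt L}V_l\,\phi(Y_{l-1}(a)),\qquad f(a)=\langle v,Y_L(a)\rangle_n. \tag{1}
$$

Here $W_{in}\in\mathbb R^{n\times d}$ has iid $\mathcal N(0,1/d)$ entries and $v\sim\mathcal N(0,I_n)$. Both stay frozen. The initial weights $V_l^0=W_l$ are Ginibre, and all of these variables are independent.

Fix nonzero inputs $a_1,\dots,a_m$. Hayou and Yang show that, at initialization, the covariance $\langle Y_{\lfloor tL\rfloor}(a_i),Y_{\lfloor tL\rfloor}(a_j)\rangle_n$ converges to $q_t(a_i,a_j)$, where

$$
\dot q_t=\Phi(q_t),\qquad \Phi(q)=\mathbb E_{X\sim\mathcal N(0,q)}\,\phi(X)\phi(X)^\top,\qquad q_0(a_i,a_j)=a_i^\top a_j/d. \tag{2}
$$

The loss at step $k$ is $\mathcal L_k=\ell_k(f(a_1),\dots,f(a_m))$, for a fixed $C^1$ function $\ell_k$. This covers minibatches and held-out inputs. With $D_l=\operatorname{diag}\mathbf 1\{Y_l>0\}$ and $\chi_i=\partial_i\ell_k$, backpropagation computes

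$$
g_L=v,\quad g_{l-1}=g_l+\tfrac1{\sqrt L}D_{l-1}V_l^\top g_l,\quad G_l=\frac1n\sum_i\chi_i\,g_l(a_i)\phi(Y_{l-1}(a_i))^\top,\quad \nabla_l\mathcal L_k=\frac{G_l}{\sqrt L}.
$$

Fix $T\ge1$ steps, a learning rate $\eta>0$ and $p\in(0,1)$. Put $\rho=\sqrt{1-p}$.

**Definition 1 (Noisy SGD).** With independent Ginibre matrices $\Xi_l^k$,

$$
V_l^{k+1}=\rho V_l^k-\eta\nabla_l\mathcal L_k(V^k)+\sqrt p\,\Xi_l^k. \tag{3}
$$

A constant $\eta$ is the Depth-$\mu$P learning rate. The weight decay and the noise are matched so that together they preserve the law of the initialization.

**Definition 2 (Layer pruning).** Initially every layer is *live*. At step $k$, each live layer receives the score $s_l=\nabla_l\mathcal L_k(V^k)\cdot V^k_l$. It is deleted, independently of the others, with probability $\pi_l$ given by

$$
\frac{\pi_l}{1-\pi_l}=\frac p{1-p}\,e^{\lambda_l},\qquad \lambda_l=\frac{\eta\, n}{p\rho}\,s_l. \tag{4}
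$$

A deleted layer has weight $0$ from then on. A survivor has $V_l^{k+1}=V_l^k/\rho$.

The score is the derivative of the loss when branch $l$ is dilated. After $k$ rounds each weight is $0$ or $\rho^{-k}W_l$. The branch factor is then $1/\sqrt{(1-p)^kL}$, the usual one for a network with $(1-p)^kL$ layers.

**Definition 3 (Feature law).** Fix a finite set $\mathcal T\subset[0,1]$ containing $1$. The feature law of a run is the empirical distribution, over the $n$ coordinates, of the tuple

$$
\big(Y^k_{\lfloor tL\rfloor}(a_i),\,g^k_{\lfloor tL\rfloor}(a_i)\big)_{k\le T,\ i\le m,\ t\in\mathcal T}.
$$

Its convergence in the Wasserstein distance $\mathcal W_2$ implies convergence of the outputs, the losses and all covariances between these vectors.

## 4. Warmup: Pruning Cannot Train a Wide Network

Let $\mathcal A\subset\mathbb R$ be finite. For $\alpha\in\mathcal A^L$, let $Y^\alpha,f^\alpha$ denote (1) with weights $\alpha_lW_l$, and put $\tau_l(\alpha)=L^{-1}\sum_{j\le l}\alpha_j^2$.

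**Theorem 1 (Rigidity).**

1. *For every $\gamma<\infty$ there is a constant $B$, depending only on $\gamma$, $\mathcal A$ and the inputs, such that*
$$\max_{\alpha,i}|f^\alpha(a_i)|\le B\sqrt{L/n}$$
*with probability tending to one as $\min(n,L)\to\infty$ with $L\le\gamma n$.*
2. *As $\min(L,n/L)\to\infty$,*
$$\max_{\alpha,l,i,j}\big|\langle Y_l^\alpha(a_i),Y_l^\alpha(a_j)\rangle_n-q_{\tau_l(\alpha)}(a_i,a_j)\big|\to0\quad\text{in probability.}$$

The proof is in Appendix C. When width dominates, choosing layers only changes the speed at which the network follows (2).

## 5. Main Results: Pruning Is Training in Deep ResNets

### 5.1 A common limit

**Theorem 2 (Equivalence).** *There is a deterministic law $\mu$ such that the feature laws of the two procedures satisfy, in probability,*

$$
\mathcal W_2(\mu^{\rm SGD}_{n,L},\mu)\to0\quad\text{as }\min(n,L)\to\infty,
$$

$$
\mathcal W_2(\mu^{\rm prune}_{n,L},\mu)\to0\quad\text{as }\min(n,L/n)\to\infty.
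$$

The proof is in Appendix D. It needs no gradient clipping, no nondegeneracy of kernels and no smallness of $\eta$. The ratio $L/n$ may diverge arbitrarily slowly.

The following heuristic explains the constants in (4). To first order, $\pi_l=p+\rho\eta ns_l$, so the conditional mean of $V_l^{k+1}$ is

$$\rho V_l^k-\eta n(\nabla_l\mathcal L_k\cdot V_l^k)V_l^k.$$

For a fixed matrix $G$ and a Ginibre matrix $W$, we have $\mathbb E[n(G\cdot W)W]=G$. Averaging over neighbouring layers should thus produce the gradient term of (3), with the random deletions supplying the noise. The difficulty is that the gradient depends on all the weights, and that the survivors have been selected using earlier gradients.

### 5.2 Feature learning and the sharp threshold

The common limit is neither the untrained network nor a kernel regime.

**Proposition 1 (One round learns features).** *Take one input $a$ and $\ell_0(f)=\frac12(f-1)^2$. Let $f_*$ and $q_*$ be the limits, given by Theorem 2, of $f(a)$ and $\|Y_L(a)\|_n^2$ after one step. Then*

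$$f_*\ge\tfrac12\eta\,q_0(a,a)>0,\qquad q_*\ge q_1(a,a)+f_*^2.$$

The proof is in Appendix E.

**Corollary 1 (Sharp threshold).** *Fix $p$ and a sequence of shapes with $\min(n,L)\to\infty$. Pruning and noisy SGD have the same limit for all inputs, losses and learning rates if and only if $L/n\to\infty$. Moreover, in the setting of Proposition 1, the output after one round of pruning satisfies, for every $\varepsilon>0$,*

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb P(|f(a)|>\varepsilon)=0,\qquad
\lim_{n\to\infty}\limsup_{L\to\infty}\mathbb P(|f(a)-f_*|>\varepsilon)=0.
$$

*Proof.* Sufficiency and the two iterated limits follow from Theorems 1 and 2. Suppose $L\le\gamma n$ along a subsequence. Theorem 1 with $\mathcal A=\{0,1/\rho\}$ bounds the pruned output by $B\sqrt\gamma$, whatever $\eta$ is. By Proposition 1, $f_*$ exceeds this bound for large $\eta$. ∎

## 6. Practical Implications

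*The role of shape.* Noisy weight training has the same limit for every shape, while pruning has a transition at $L\asymp n$. A width-first calculation can therefore be right for a network and wrong for its data-selected subnetworks.

*The cost of feature learning.* Depth $n\log n$ suffices in Theorem 2. One round then makes at most $n\log n$ binary decisions, far fewer than the $n^2$ entries of a single layer.

*Bayesian learning.* For a fixed loss, (3) discretizes the Langevin dynamics whose prior is the initialization and whose likelihood is $\exp(-2\eta n\mathcal L/p)$. Pruning reproduces the feature law of any fixed number of these steps.

## 7. Conclusion and Limitations

In a ResNet much deeper than it is wide, selecting layers and training weights lead to the same features. In one much wider than it is deep, selection achieves nothing.

The number of steps and inputs is fixed, and we give no rate in Theorem 2. The noise level $p$ may be arbitrarily small but must be positive, so noiseless SGD is not covered. We bound what pruning can do at a fixed ratio $L/n$, but do not identify its limit there. We report no experiments, and common architectures have $L\ll n$, which is the side of Theorem 1.

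---

## Appendix A. Review of Standard Tools

**Nets.** The unit sphere of $\mathbb R^n$ has a $\frac12$-net of size at most $5^n$ and a $\frac14$-net of size at most $9^n$. The supremum of a seminorm or linear form on the sphere is at most twice its maximum on a $\frac12$-net. The same holds for the norm of a bilinear map and a pair of $\frac14$-nets. The matrices of rank at most $m$ in a fixed Frobenius ball have $\delta$-nets of size $e^{Cn}$, with $C$ independent of $n$.

**Gaussian bounds.** Consider a martingale started at $0$, with conditionally Gaussian increments whose conditional variances sum to at most $\sigma^2$. Its maximum exceeds $u$ with probability at most $e^{-u^2/2\sigma^2}$.

A $C$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/2C^2}$. For Ginibre matrices and the Frobenius norm, the bound is $e^{-nu^2/2C^2}$. In particular, $\mathbb P(\|W\|>2+u)\le e^{-nu^2/2}$.

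**Master Theorem** (Yang, 2020, Theorem 2.10). Start from finitely many independent Ginibre matrices and, independently, vectors whose coordinate tuples are iid Gaussian. Apply a fixed finite sequence of multiplications by these matrices or their transposes, and of polynomially bounded coordinatewise maps. For resulting vectors $x^1,\dots,x^r$ and polynomially bounded $\psi$, as $n\to\infty$,

$$\frac1n\sum_{j}\psi(x^1_j,\dots,x^r_j)\to\mathbb E\,\psi(Z^{x^1},\dots,Z^{x^r})\quad\text{almost surely.}$$

Coordinatewise maps act directly on the variables $Z$, and

$$Z^{Wx}=\hat Z^{Wx}+\sum_yZ^y\,\mathbb E\big[\partial Z^x/\partial\hat Z^{W^\top y}\big].$$

The sum runs over earlier products $W^\top y$, and derivatives may be interpreted by Stein's lemma. The $\hat Z^{Wx}$ are centered and jointly Gaussian, with covariances $\mathbb EZ^xZ^{x'}$. The families attached to different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial vectors.

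## Appendix B. Some Technical Results for the Proofs

Here $(W_l)$ is adapted to a filtration, and each $W_l$ is Ginibre and independent of the past.

**Lemma 1.** *Let $x_l=x_{l-1}+L^{-1/2}W_ly_l$ for $l\le L$, with $y_l$ predictable.*

*(a) If $\|x_0\|_n\le\delta$, $\|y_l\|_n\le A(\|x_{l-1}\|_n+\delta)$ and $L\ge8A^2$, then*
$$\mathbb P\big(\max_l\|x_l\|_n>R\delta\big)\le\big(2e^{12A^2}/R^2\big)^n.$$

*(b) If $\|y_l\|_n\le R$, then*
$$\mathbb P\big(\max_{s\le l\le s+N}\|x_l-x_s\|_n>\delta\big)\le5^n\exp\big(-n\delta^2L/(8R^2N)\big).$$

*Proof.* (a) Put $r_l=\delta^2+\|x_l\|_n^2$, so that $\|y_l\|_n^2\le2A^2r_{l-1}$. Given the past, $W_ly_l$ has the law of $\|y_l\|_n\xi$ with $\xi\sim\mathcal N(0,I_n)$. Expanding the square and using $1+z\le e^z$,

$$(r_l/r_{l-1})^n\le\exp(b^\top\xi+c\|\xi\|^2),\qquad\|b\|^2\le8A^2n/L,\quad 0\le c\le2A^2/L\le\tfrac14,$$

with $b,c$ predictable. The right side has conditional mean

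$$(1-2c)^{-n/2}e^{\|b\|^2/(2-4c)}\le e^{2cn+\|b\|^2}\le e^{12A^2n/L}.$$

So $r_l^ne^{-12A^2nl/L}$ is a supermartingale, and the maximal inequality applies.

(b) Apply the martingale bound to $u^\top(x_l-x_s)$ for $u$ in a $\frac12$-net. ∎

From now on $K$ is a power of two. Put $t_b=\lfloor bL/K\rfloor$ and $I_b=\{t_{b-1}+1,\dots,t_b\}$. These partitions are nested, and $|I_b|\le2L/K$ when $L\ge K$.

The next lemma is a version, with exponential probability, of the width-uniform Euler bound of Hayou and Yang. Its proof follows the usual approximation step of Freidlin–Wentzell theory (Dembo and Zeitouni, 1998, §5.6).

**Lemma 2 (Merging layers).** *Let $F_l$ be predictable $A$-Lipschitz maps with $F_l(0)=0$. Let $\bar x_0=x_0$ with $\|x_0\|_n\le R_0$, and for $l\in I_b$ let*

$$x_l=x_{l-1}+L^{-1/2}W_lF_l(x_{l-1}),\qquad\bar x_l=\bar x_{l-1}+L^{-1/2}W_lF_l(\bar x_{t_{b-1}}).$$

*For $\varepsilon,\kappa>0$ there is $K_0=K_0(A,R_0,\varepsilon,\kappa)$ such that, if $L\ge K\ge K_0$, then with probability at least $1-(K+2)e^{-\kappa n}$,*

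$$\max_l\|x_l-\bar x_l\|_n\le\varepsilon,\qquad\max_b\max_{l\in I_b}\|x_l-x_{t_{b-1}}\|_n\le\varepsilon.$$

*Proof.* Stop both processes at the first $l$, say $l\in I_b$, at which

$$\|x_l\|_n>R,\quad\text{or}\quad\|x_l-\bar x_l\|_n>\varepsilon/4,\quad\text{or}\quad\|\bar x_l-\bar x_{t_{b-1}}\|_n>\delta.$$

By Lemma 1(a), the first cause has probability at most $e^{-\kappa n}$ for large $R$. Up to stopping, the vector driving $x-\bar x$ has norm at most $A(\|x_{l-1}-\bar x_{l-1}\|_n+\delta)$. The second cause therefore has the same bound for small $\delta\le\varepsilon/2$. The vector driving $\bar x$ has norm at most $A(R+\varepsilon)$, so Lemma 1(b) bounds the third cause by $Ke^{-\kappa n}$ for large $K$. If no stopping occurs, both conclusions hold. ∎

## Appendix C. Proof of Theorem 1

Let $A=\max_{s\in\mathcal A}|s|$. We work on the event that all $\|Y_0(a_i)\|_n$ are at most a suitable constant, whose probability tends to one.

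**Part 1.** Apply Lemma 1(a) and a union bound over at most $|\mathcal A|^{\gamma n}$ sequences. This gives $R$ such that $\max_{\alpha,l,i}\|Y_l^\alpha(a_i)\|_n\le R$ with probability tending to one. Given the hidden states, each $f^\alpha(a_i)$ is then centered Gaussian with variance at most $R^2/n$. Hence

$$\max_{\alpha,i}|f^\alpha(a_i)|\le R\sqrt{2L(1+\log|\mathcal A|)/n},$$

except with probability $2me^{-L}$.

**Part 2.** Now $|\mathcal A|^L=e^{o(n)}$. Fix $\varepsilon>0$ and apply Lemma 2 with $F_l=\alpha_l\phi$ and $\kappa=1$. For large fixed $K$, with probability tending to one, $\|Y^\alpha_l-\bar Y^\alpha_{t_{b-1}}\|_n\le2\varepsilon$ for all $\alpha$, $b$ and $l\in I_b$.

At the block ends, $\bar Y^\alpha$ is a $K$-layer network with branch matrices $\sigma_bZ_b$. Here $\sigma_b^2=\tau_{t_b}-\tau_{t_{b-1}}\le2A^2/K$, and for each fixed $\alpha$ the $Z_b$ are independent Ginibre matrices. For fixed $\sigma$, the Master Theorem shows that its covariances converge to the Euler scheme for (2) with steps $\sigma_b^2$. By the arc-cosine formula, $\Phi$ is locally Lipschitz on covariance matrices with positive diagonal. The scheme therefore has error $O(1/K)$, uniformly in $\sigma$.

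Let $\Theta(Z)$ be the largest distance between these covariances and the scheme, over all $b$ and all admissible $\sigma$. Compute it after projecting each $Z_b$, in Frobenius norm, onto the convex set $\{\|Z_b\|\le3\}$. The covariances are then Lipschitz in $(\sigma,Z)$, uniformly in $n$. By compactness in $\sigma$, $\Theta\to0$ in probability, and so does its conditional median given $W_{in}$.

On an event of $W_{in}$ with probability tending to one, concentration gives $\mathbb P(\Theta>\varepsilon\mid W_{in})\le e^{-cn}$ for some $c>0$. The projection changes $Z$ with probability at most $Ke^{-n/2}$. Both bounds survive a union over $\alpha$. Since $\varepsilon$ is arbitrary and $K$ may be arbitrarily large, the claim follows. ∎

## Appendix D. Proof of Theorem 2

### D.1 The induction

Fix a sequence of runs, each of either type, with $n,L\to\infty$ and with $L/n\to\infty$ along the pruning runs. We show that the feature law has a deterministic limit along every such sequence. Two such sequences can be interlaced, so the limits coincide. This proves the theorem.

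**The reference law.** Let $Q$ be the law of a run, and $P$ its law when $\eta=0$. Let $\Lambda_k=\log dQ/dP$ on the history $\sigma(W_{in},v,V^0,\dots,V^k)$.

Write $V_l^k=\alpha_l^kW_l^k$. For SGD, $\alpha^k_l=1$ and every layer is live. For pruning, $W_l^k=W_l$. In both cases $\alpha^k_l\le A:=\rho^{-T}$. Under $P$, for each $k$, the $W_l^k$ are independent Ginibre matrices, independent of $W_{in}$, $v$ and all the $\alpha$'s.

The symbols $O(1)$ and $o(1)$ mean tightness and convergence to zero under $Q$. Every $\limsup$ is along the runs. A quantity $X_r\ge0$ is *small as $r\to r_0$* if $\lim_{r\to r_0}\limsup Q(X_r>\varepsilon)=0$ for all $\varepsilon>0$.

**Block sums.** For the partition into $K$ blocks, put

$$S_b^k=L^{-1/2}\sum_{l\in I_b}V_l^k,\qquad\mathcal C_K^k=\sigma\big(W_{in},v,\ \alpha^j,S_b^j:\ j\le k,\ b\le K\big).$$

These $\sigma$-fields increase with $K$. Under $P$, given $\mathcal C_K^k$, the live $W_l^k$ are independent Ginibre matrices conditioned on their block sums. Indeed, given the $\alpha$'s, their deviations from the block means are jointly Gaussian with all the $S_b^j$ and uncorrelated with them.

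**Programs.** A *step-$k$ program* starts from the vectors $v,Y_0(a_i)$ and performs a fixed finite sequence of two kinds of operations:

- applying a Lipschitz function coordinatewise to some of its vectors;
- multiplying a vector by an input matrix or its transpose.

The input matrices are the $S_b^j$, $j\le k$, for some fixed $K$, and finitely many *fresh* Ginibre matrices, independent of everything under both $P$ and $Q$. A program is *closed* if it uses no fresh matrix. On inputs bounded in $\|\cdot\|_n$ and operator norm, its vectors are Lipschitz functions of the inputs, uniformly in $n$.

We prove three statements by induction on $k$.

- **(I$_k$)** $\max(\Lambda_k,0)=O(n)$.
- **(II$_k$)** For each $\varepsilon>0$ there are $K$ and a $\mathcal C_K^k$-measurable $h\ge0$ with $\mathbb E_Ph\le1$ and $\limsup Q(e^{\Lambda_k}>e^{\varepsilon n}h)\le\varepsilon$.
- **(III$_k$)** The joint empirical law of the vectors of any step-$k$ program converges in $\mathcal W_2$, in $Q$-probability, to a deterministic law.

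For $k=0$, take $h=1$ and use the Master Theorem, noting that $|I_b|/L\to1/K$. For an event $E$ determined by the history up to step $k$ and by fresh matrices, we will use

$$Q(E)\le Q(\Lambda_k>\kappa n)+e^{\kappa n}P(E), \tag{5}$$

$$Q(E)\le Q(e^{\Lambda_k}>e^{\varepsilon n}h)+e^{\varepsilon n}\,\mathbb E_P[h\mathbf 1_E]. \tag{6}$$

Assume the three statements up to step $k$. We drop the index $k$ and the input where possible.

### D.2 Regularity along depth

Let $\bar Y$ be the merged process of Lemma 2 with $F_l=\alpha_l\phi$. Define

$$J_{s,l}=(I+L^{-1/2}V_lD_{l-1})\cdots(I+L^{-1/2}V_{s+1}D_s),\qquad M_b=L^{-1/2}\sum_{l\in I_b}V_lD_{l-1}.$$

Then $g_s=J_{s,l}^\top g_l$.

**Lemma 3.**

*(a) $\max_l\|Y_l\|_n$ and $\max_l\|g_l\|_n$ are $O(1)$. For fixed $K$, so are $\|S_b\|$ and $\|M_b\|$.*

*(b) The maxima over $b$ and $l\in I_b$ of the following are small as $K\to\infty$:*

$$\|Y_l-\bar Y_l\|_n,\quad\|Y_l-Y_{t_{b-1}}\|_n,\quad\|J_{t_{b-1},l}-I\|,\quad\|J_{t_{b-1},L}-(I+M_K)\cdots(I+M_b)\|.$$

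*(c) $\nu(w)=\max_ln^{-1}\#\{j:|(Y_l)_j|\le w\}$ is small as $w\to0$.*

*Proof.* By (5) and (I$_k$), it suffices to bound the exceptional $P$-probabilities by a constant times $e^{-\kappa n}$, with $\kappa$ arbitrarily large. We may assume $\|Y_0\|_n\le R_0$.

For (b), apply Lemma 2 to $Y$. Then apply it to $F_l(x)=\alpha_l\mathbf 1\{l>t_{b-1}\}D_{l-1}x$, for each $b$ and each $x_0$ in a $\frac12$-net.

For (a), Lemma 1 and a net bound $Y$, $J_{t_{b-1},L}$, $S_b$ and $M_b$. So $\|g_{t_{b-1}}\|_n=O(1)$. Also $\|g_l\|_n\le2\|g_{t_{b-1}}\|_n$ whenever $\|J_{t_{b-1},l}-I\|\le\frac12$, and (b) completes the bound on $g$.

For (c), under $P$ the sequence $(Y_l)$ has the law of $(B_{\tau_l})$. Here $B$ is a Brownian motion in $\mathbb R^n$, $\tau_0=\|a\|^2/d>0$, and $\tau_l-\tau_{l-1}=\alpha_l^2\|\phi(Y_{l-1})\|_n^2/L$. If $\max_l\|Y_l\|_n\le R$, these times lie in $[\tau_0,\tau_0+A^2R^2]$.

At a fixed time in this interval, the probability that $\varepsilon n$ or more coordinates of $B$ lie in $[-2w,2w]$ is at most $2^n(2w/\sqrt{\tau_0})^{\varepsilon n}$. This is at most $e^{-\kappa n}$ for small $w$. Next choose a finite grid so fine that, in each cell, $B$ moves by more than $w\sqrt\varepsilon$ in $\|\cdot\|_n$ with probability at most $e^{-\kappa n}$. The proof of Lemma 1(b) shows that this is possible. Outside these events, $\nu(w)\le2\varepsilon$. ∎

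### D.3 Block sums determine the backward pass

Call a random vector $x$ *computable* if for every $\varepsilon>0$ some vector $\hat x$ of a closed step-$k$ program satisfies $\limsup Q(\|x-\hat x\|_n>\varepsilon)\le\varepsilon$. By (III$_k$) and the completeness of $\mathcal W_2$, any finite family of computable vectors has a deterministic limiting empirical law.

Call $x$ *flat* if $\max_{|\Gamma|\le\delta n}\|x\mathbf 1_\Gamma\|_n$ is small as $\delta\to0$, where $\Gamma$ ranges over sets of coordinates. Program vectors are flat by (III$_k$).

Let $[x]_R$ denote $x$ clipped coordinatewise to $[-R,R]$. At most $n\|x\|_n^2/R^2$ coordinates are clipped. Hence, if $x$ is flat and $\|x\|_n=O(1)$, then $\|x-[x]_R\|_n$ is small as $R\to\infty$.

**Lemma 4.** *For every $\varepsilon>0$ and all large $K$, there are vectors $\hat Y_b,\hat g_b$ of a closed step-$k$ program such that*

$$\limsup Q\Big(\max_b\max_{t_{b-1}\le l\le t_b}\big(\|Y_l-\hat Y_b\|_n+\|g_l-\hat g_b\|_n\big)>\varepsilon\Big)\le\varepsilon.$$

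*Proof.* Since $\bar Y_{t_b}=\bar Y_{t_{b-1}}+S_b\phi(\bar Y_{t_{b-1}})$, we can take $\hat Y_b=\bar Y_{t_{b-1}}$. By Lemma 3, $g_l$ is approximated on block $b$ by $(I+M_b^\top)\cdots(I+M_K^\top)v$. As $\|M_b\|=O(1)$, it suffices to fix $K$, $b$ and a closed-program vector $u$, and to prove that $x=M_b^\top u$ is computable.

*Step 1: approximation in $\ell^1$.* Take a finer partition with $K'$ blocks, and mark its objects with primes. For $l\in I'_c$, put

$$\bar D_l=\operatorname{diag}\min\big(1,\phi(\bar Y'_{t'_{c-1}})/w\big).$$

This matrix is predictable and constant on $I'_c$. Thus $z=L^{-1/2}\sum_{l\in I_b}\bar D_lV_l^\top u$ is a finite sum of coordinatewise products of a bounded program vector with some $(S'_c)^\top u$. Clipping the second factor makes each product Lipschitz, so $z$ is computable. Moreover,

$$\Delta:=\max_l\frac{\|D_{l-1}-\bar D_l\|_F}{\sqrt n}\le\sqrt{\nu(w)}+\frac1w\max_c\max_{l\in I'_c}\|Y_{l-1}-\bar Y'_{t'_{c-1}}\|_n.$$

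Let $\mathcal E=L^{-1/2}\sum_{l\in I_b}V_l(D_{l-1}-\bar D_l)$, so that $x-z=\mathcal E^\top u$. Fix $\|u'\|_n=1$ and $e\in\{\pm1\}^n$. On $\{\Delta\le\delta\}$, the sum $\langle u',\mathcal Ee\rangle_n$ agrees with a $P$-martingale with conditionally Gaussian increments and total variance at most $A^2\delta^2/n$. A union bound over $e$ and a net of $u'$ gives

$$P\Big(\Delta\le\delta,\ \sup_{\|u'\|_n=1}n^{-1}\|\mathcal E^\top u'\|_1>\varepsilon\Big)\le10^n\exp\Big(-\frac{n\varepsilon^2}{8A^2\delta^2}\Big).$$

Choose $\delta$, then $w$, then $K'$. By (5) and Lemma 3, $n^{-1}\|x-z\|_1$ can be made arbitrarily small, with asymptotic probability arbitrarily close to one.

*Step 2: $x$ is flat.* Fix $\varepsilon>0$ and take $h$ from (II$_k$). Choose a new refinement, with $K'$ blocks, such that $h$ and $u$ are $\mathcal C^k_{K'}$-measurable. We work under $P$ given $\mathcal C^k_{K'}$, and put $\sigma=\|u\|_n$.

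For live $l$, the vectors $\xi_l=(W^k_l)^\top u$ are iid $\mathcal N(0,\sigma^2I)$, conditioned on their block sums. Let $\bar\xi_l$ be the mean of $\xi_j$ over the live $j\ge l$ in the block of $l$. Let $\bar\xi^{\,0}_l$ be the mean over all live layers of that block.

Reveal the matrices in order. Then $D_{l-1}$ and $\bar\xi_l$ are predictable, and $\xi_l-\bar\xi_l$ is conditionally centered Gaussian with covariance at most $\sigma^2I$. For a Euclidean unit vector $e$ supported on $\Gamma$, with $|\Gamma|\le\delta n$,

$$e^\top x\le L^{-1/2}\sum_l\alpha_l\,e^\top D_{l-1}(\xi_l-\bar\xi_l)+\Psi_e+\|y\mathbf 1_\Gamma\|.$$

The sums over $l$ run over the live layers of $I_b$, and

$$\Psi_e=AL^{-1/2}\sum_l|e|^\top|\bar\xi_l-\bar\xi_l^{\,0}|,\qquad y=\sum_c|(S'_c)^\top u|,$$

with coordinatewise absolute values. The first term is a martingale of variance at most $A^2\sigma^2$.

The variable $\Psi_e$ depends only on deviations from block means, so it has the same law as for unconditioned $\xi$. Hardy's inequality gives $\sum\|\bar\xi_l\|^2\le4\sum\|\xi_l\|^2$, so $\Psi_e$ is $3A$-Lipschitz in $\xi$. If $\bar\xi_l$ averages $r$ terms, each coordinate of $\bar\xi_l-\bar\xi_l^{\,0}$ has variance at most $\sigma^2/r$. Therefore

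$$\mathbb E\Psi_e\le AL^{-1/2}\|e\|_1\sum_c2\sigma\sqrt{|I'_c|}\le2A\sigma\sqrt{K'\delta n}.$$

Except with conditional probability $2e^{-3\varepsilon n}$, we obtain

$$e^\top x\le\|y\mathbf 1_\Gamma\|+2A\sigma\sqrt{K'\delta n}+4A\sigma\sqrt{6\varepsilon n}.$$

For small $\delta$, the supports $\Gamma$ and their $\frac12$-nets supply at most $e^{\varepsilon n}$ pairs $(\Gamma,e)$. By (6), with asymptotic $Q$-probability at least $1-\varepsilon$, every $\Gamma$ with $|\Gamma|\le\delta n$ satisfies

$$\|x\mathbf 1_\Gamma\|_n\le2\|y\mathbf 1_\Gamma\|_n+4A\sigma\sqrt{K'\delta}+8A\sigma\sqrt{6\varepsilon}.$$

The program vector $y$ is flat, and $\sigma$ converges to a constant that does not depend on $\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ shows that $x$ is flat.

*Step 3.* By Step 2, choose $R$ so that $[x]_R$ approximates $x$. Then use Step 1 and

$$\|[x]_R-[z]_R\|_n^2\le2Rn^{-1}\|x-z\|_1.$$

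Since $[z]_R$ is computable, so is $x$. ∎

In particular, the outputs at step $k$ converge to constants, so $\chi_i\to\hat\chi_i$ for constants $\hat\chi_i$. Define

$$G_{(b)}=\frac1n\sum_i\chi_i\,g_{t_{b-1}}(a_i)\phi(Y_{t_{b-1}}(a_i))^\top,\qquad\hat G_b=\frac1n\sum_i\hat\chi_i\,\hat g_b(a_i)\phi(\hat Y_b(a_i))^\top.$$

We have $\max_l\|G_l\|_F=O(1)$. For every $\varepsilon'>0$ and all large $K$, Lemma 4 lets us arrange

$$\limsup Q\Big(\max_b\max_{l\in I_b}\big(\|G_l-\hat G_b\|_F+\|G_{(b)}-\hat G_b\|_F\big)>\varepsilon'\Big)\le\varepsilon'. \tag{7}$$

### D.4 The pruning scores

This subsection concerns the pruning runs. Since $L/n\to\infty$, (5) shows that events of $P$-probability at most $e^{Cn-cL}$ have vanishing $Q$-probability. For example, Hoeffding's inequality shows that the number $N_b$ of live layers in $I_b$ satisfies $N_b/L\to\rho^{2k}/K$.

Put $\zeta_l(G)=\sqrt n\,G\cdot W_l$. Parts (a) and (b) below are restricted isometry estimates for low-rank matrices, in the manner of Candès and Plan (2011).

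**Lemma 5.**

*(a) For fixed $K$, with probability tending to one, every $G$ of rank at most $2m$ satisfies*
$$\sum_{l\in I_b}\zeta_l(G)^2\le32m|I_b|\,\|G\|_F^2.$$

*(b) Fix $K,R,R'$, and let $\xi\sim\mathcal N(0,1)$. Uniformly over $G$ of rank at most $m$ with $\|G\|_F\le R'$,*
$$N_b^{-1}\sum_{l\in I_b\text{ live}}\min(\zeta_l(G)^2,R^2)=\mathbb E\min(\|G\|_F^2\xi^2,R^2)+o(1).$$

*(c) $L^{-1}\sum_b\sum_{l\in I_b}\zeta_l(G_l-G_{(b)})^2$ is small as $K\to\infty$.*

*Proof.* (a) For Euclidean unit vectors $x,y$, the $\zeta_l(xy^\top)$ are iid standard Gaussians. Their sum of squares exceeds $4|I_b|$ with probability at most $e^{-|I_b|/2}$. Two $\frac14$-nets give the bound $16|I_b|$ for all $x,y$. The singular value decomposition and Cauchy–Schwarz give the claim.

(b) Apply Hoeffding's inequality, given the $\alpha$'s, at each point of a net of size $e^{Cn}$. Extend to all $G$ by (a), since $\min(x^2,R^2)$ is $2R$-Lipschitz.

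(c) Let $G'_l$ be $G_l$ with $g_{l-1}$ in place of $g_l$. The backward recursion gives

$$|\zeta_l(G_l-G'_l)|\le A\sqrt{n/L}\,\|W_l\|^2\sum_i|\chi_i|\,\|g_l(a_i)\|_n\|Y_{l-1}(a_i)\|_n.$$

We have $\max_l\|W_l\|\le2+(L/n)^{1/8}$ except with probability $L\exp(-n(L/n)^{1/4}/2)\to0$. So the right side is $o(1)$, uniformly in $l$.

It remains to treat $G'_l-G_{(b)}$. The vector $g_{l-1}$ depends on later layers, but it can be recovered from earlier ones once $g_s$ is given, where $s=t_{b-1}$. Indeed, $g_{l-1}=J_{s,l-1}^{-\top}g_s$ whenever the inverse exists.

Fix an input, $R>0$ and $\delta\le\frac12$. For deterministic $u$, put

$$B_l(u)=n^{-1}\big[J_{s,l-1}^{-\top}u\,\phi(Y_{l-1})^\top-u\,\phi(Y_s)^\top\big]$$

on the event that $\|J_{s,l-1}-I\|\le\delta$, $\|Y_{l-1}-Y_s\|_n\le\delta$ and $\|Y_{l-1}\|_n\le R$. Put $B_l(u)=0$ otherwise.

This matrix is predictable under $P$ and linear in $u$. It satisfies $\|B_l(u)\|_F\le\delta'\|u\|_n$ with $\delta'=(2R+1)\delta$. So $\sum_{l\in I_b}\zeta_l(B_l(u))^2$ is at most $\delta'^2\|u\|_n^2$ times a chi-square variable with $|I_b|$ degrees of freedom. By a net, with $Q$-probability tending to one,

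$$\sum_{l\in I_b}\zeta_l(B_l(u))^2\le16\,\delta'^2|I_b|\,\|u\|_n^2\qquad\text{for all }u.$$

We may now take $u=g_s$. Suppose all the defining events hold, and all $\|g_s\|_n$ and $|\chi_i|$ are at most $R$. Summing over inputs and blocks,

$$L^{-1}\sum_b\sum_{l\in I_b}\zeta_l(G'_l-G_{(b)})^2\le16m^2R^4\delta'^2.$$

Choose $R$, then $\delta$, then $K$, using Lemma 3. ∎

### D.5 The likelihood of one step

For SGD, define

$$Z_b=(p|I_b|)^{-1/2}\sum_{l\in I_b}(V_l^{k+1}-\rho V_l^k),$$

and let $\Omega$ be the sure event.

For pruning, let $\omega_l$ indicate that the live layer $l$ is deleted at step $k$, and let $\hat p_b$ be the mean of these indicators in $I_b$. On the event $\Omega$ that every block has a deletion and a survivor, define

$$Z_b=-\big(N_b\hat p_b(1-\hat p_b)\big)^{-1/2}\sum_{l\in I_b\text{ live}}(\omega_l-\hat p_b)W_l.$$

Set $Z_b=0$ outside $\Omega$.

Under $P$, given $\mathcal C_K^k$ and $\alpha^{k+1}$, and on $\Omega$, the $Z_b$ are independent Ginibre matrices. For pruning, the reason is that the coefficients of $Z_b$ form a unit vector with zero sum, supported on layers that are live at all steps $j\le k$. So $Z_b$ is uncorrelated with every $S^j_b$, $j\le k$.

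Put $H_b=-\eta\hat G_b/\sqrt{pK}$. The next lemma is a one-sided form of local asymptotic normality (Le Cam, 1986), at scale $n$.

**Lemma 6.** *Statement (I$_{k+1}$) holds. For fixed $K$, $Q(\Omega)\to1$, the $Z_b$ are $\mathcal C_K^{k+1}$-measurable, and in operator norm*

$$S_b^{k+1}=\rho S_b^k+\sqrt{p/K}\,Z_b+o(1). \tag{8}$$

*For every $\varepsilon>0$, if $\varepsilon'$ in (7) is small enough and $K$ is large enough, then with asymptotic probability at least $1-\varepsilon$,*

$$\Lambda_{k+1}-\Lambda_k\le\varepsilon n+n\sum_b\big(H_b\cdot Z_b-\tfrac12\|H_b\|_F^2\big). \tag{9}$$

*Proof for SGD.* Put $U_l=-\eta G_l/\sqrt{pL}$, and $\hat U_l=H_b/\sqrt{|I_b|}$ for $l\in I_b$. Under $Q$, we have $(V^{k+1}_l-\rho V_l^k)/\sqrt p=\Xi_l+U_l$. Hence

$$\Lambda_{k+1}-\Lambda_k=n\sum_l\big(U_l\cdot\Xi_l+\tfrac12\|U_l\|_F^2\big)=O(n),$$

which proves (I$_{k+1}$). Subtracting the last term of (9) from this increment leaves

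$$n\sum_l(U_l-\hat U_l)\cdot\Xi_l+\frac n2\sum_l\|U_l-\hat U_l\|_F^2.$$

The first term is conditionally centered with variance $O(n)$. The second is at most $n(\eta^2\varepsilon'^2/p+o(1))$ outside the event in (7). This proves (9). Finally, $S_b^{k+1}=\rho S_b^k+\sqrt{p|I_b|/L}\,Z_b$, and $\|Z_b\|=O(1)$ by (5).

*Proof for pruning.* All sums are over layers live at step $k$. Let $\psi(\lambda)=\log(1-p+pe^\lambda)-p\lambda$. Then

$$\Lambda_{k+1}-\Lambda_k=\sum_l\big(\lambda_l(\omega_l-p)-\psi(\lambda_l)\big). \tag{10}$$

The function $\psi$ is convex and nonnegative, with $|\psi'(\lambda)|\le|\lambda|/4$ and $\psi(\lambda)\sim\frac12p\rho^2\lambda^2$ at zero. Also $\pi_l-p=\psi'(\lambda_l)$. By (4),

$$\lambda_l=\theta\,\zeta_l(G_l),\qquad\theta=\frac{\eta}{p\rho^{k+1}}\sqrt{\frac nL}\to0.$$

Put $\hat\lambda_l=\theta\zeta_l(\hat G_b)$ for $l\in I_b$. By Lemma 5(a,c) and (7), $\|\lambda-\hat\lambda\|/\sqrt n$ is arbitrarily small, with asymptotic probability arbitrarily close to one, when $\varepsilon'$ is small and $K$ is large. By Lemma 5(a), $\|\hat\lambda\|^2\le Cn\max_b\|\hat G_b\|_F^2$ with probability tending to one, where $C$ does not depend on $K$. It follows that $\|\lambda\|^2=O(n)$.

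The right side of (10) is at most $\sum_l\lambda_l(\omega_l-\pi_l)+\|\lambda\|^2/4$. The sum is conditionally centered with variance at most $\|\lambda\|^2$. This proves (I$_{k+1}$).

By (5) at step $k+1$, we now have $\hat p_b\to p$, $Q(\Omega)\to1$ and $\|Z_b\|=O(1)$. Measurability and (8) follow from the identity, valid on $\Omega$,

$$S_b^{k+1}=\frac{1-\hat p_b}{\rho}S_b^k+\frac1{\rho^{k+1}}\sqrt{\frac{N_b\hat p_b(1-\hat p_b)}L}\;Z_b.$$

Replacing $\lambda$ by $\hat\lambda$ changes (10) by at most

$$\Big|\sum_l(\lambda_l-\hat\lambda_l)(\omega_l-\pi_l)\Big|+\|\lambda-\hat\lambda\|\big(\|\lambda\|+\|\hat\lambda\|\big).$$

The first term is $O(\sqrt n)$. For suitable $\varepsilon'$ and $K$, the second is at most $\varepsilon n/2$ with asymptotic probability at least $1-\varepsilon$.

Fix these choices. For every matrix $X$ we have $|\hat G_b\cdot X|\le\sqrt m\|\hat G_b\|_F\|X\|$. Therefore

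$$
\begin{aligned}
\sum_{l\in I_b}\hat\lambda_l(\omega_l-p)&=-\theta\sqrt{nN_b\hat p_b(1-\hat p_b)}\;\hat G_b\cdot Z_b+(\hat p_b-p)\,\theta\rho^k\sqrt{nL}\;\hat G_b\cdot S_b^k\\
&=nH_b\cdot Z_b+o(n).
\end{aligned}
$$

Since $\psi$ is monotone on each side of zero and $\theta\to0$, for each fixed $R$ we have, uniformly in $\zeta$,

$$\psi(\theta\zeta)\ge(1-o(1))\,\tfrac12p\rho^2\theta^2\min(\zeta^2,R^2).$$

Apply Lemma 5(b) and let $R\to\infty$. This gives

$$\sum_{l\in I_b}\psi(\hat\lambda_l)\ge\tfrac12p\rho^2\theta^2N_b\|\hat G_b\|_F^2-o(n)=\tfrac n2\|H_b\|_F^2-o(n),$$

and (9) follows. ∎

### D.6 Closing the induction

**Proof of (II$_{k+1}$).** Use (II$_k$) and (9), each with error $\varepsilon/2$, on a common partition. Set

$$h'=h\,\mathbf 1_\Omega\exp\Big(n\sum_b\big(H_b\cdot Z_b-\tfrac12\|H_b\|_F^2\big)\Big).$$

The $H_b$ are $\mathcal C_K^k$-measurable. Under $P$, the exponential is the conditional density that shifts each $Z_b$ by $H_b$. So $\mathbb E_Ph'\le1$, and $h'$ satisfies (II$_{k+1}$) with error $\varepsilon$.

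**Proof of (III$_{k+1}$).** Fix a step-$(k+1)$ program on $K_0$ blocks, indexed by $c$, with empirical law $\mu_n$. Fix $\varepsilon_0\in(0,\frac16)$. For $\varepsilon<\varepsilon_0$ to be chosen below, construct $h'$ as above, with $K\ge K_0$ and with $\varepsilon'\le\varepsilon$ in (7). Summing over the fine blocks $b$ contained in $c$, define

$$B_c=\rho S_c^k-\frac\eta K\sum_b\hat G_b,\qquad Z'_c=\sqrt{\frac{K_0}K}\sum_b(Z_b-H_b).$$

By (8),

$$S_c^{k+1}=B_c+\sqrt{p/K_0}\,Z'_c+o(1). \tag{11}$$

Let $\mu(z)$ be the empirical law that the program produces when each $S_c^{k+1}$ is replaced by $B_c+\sqrt{p/K_0}\,z_c$. Then $\mathcal W_2(\mu_n,\mu(Z'))=o(1)$.

For fresh Ginibre matrices $z$, the law $\mu(z)$ has a deterministic limit $\mu^\varepsilon$. To see this, note that a multiplication by $\hat G_b$ or its transpose only involves program vectors and their inner products. By (III$_k$), these inner products can be replaced one after another by their constant limits, at a cost $o(1)$. What remains is a step-$k$ program.

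The norms of the program's inputs are tight, by (I$_{k+1}$) and Lemma 3(a). Outside the event in (7), $\|B_c\|\le\|S^k_c\|+\eta(1+\max_l\|G_l\|_F)$, and (11) then bounds $Z'_c$. So there is $R\ge3$, depending on $\varepsilon_0$ but **not on $\varepsilon$ or $K$**, that bounds all these norms with asymptotic probability at least $1-2\varepsilon_0$.

Let $\Pi$ project each $z_c$, in Frobenius norm, onto $\{\|z_c\|\le R\}$. Put

$$\Theta(z)=\mathcal W_2(\mu(\Pi z),\mu^\varepsilon).$$

Let $E_0$ be the event on which both of the following hold:

- the $B_c$ and all inputs other than the $S^{k+1}_c$ have norm at most $R$;
- the median of $\Theta(z)$ over fresh Ginibre $z$ is at most $\sqrt\varepsilon$.

The second condition has $Q$-probability tending to one. The event $E_0$ is determined by $\mathcal C_K^k$ and the program's own fresh matrices. On $E_0$, the function $\Theta$ is $C$-Lipschitz in Frobenius norm, with $C$ depending only on $R$ and the program.

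Under the measure $h'\,dP$, given these data and $\alpha^{k+1}$, the $Z'_c$ are independent Ginibre matrices. Gaussian concentration gives

$$\mathbb E_P\big[h';\ E_0,\ \Theta(Z')>(1+2C)\sqrt\varepsilon\big]\le e^{-2\varepsilon n}.$$

By (6), this event has asymptotic $Q$-probability at most $\varepsilon$. Choosing $\varepsilon$ with $(1+2C)\sqrt\varepsilon<\varepsilon_0$, we conclude that

$$\limsup Q\big(\mathcal W_2(\mu_n,\mu^\varepsilon)>\varepsilon_0\big)\le3\varepsilon_0.$$

The deterministic laws obtained for two values $\varepsilon_0,\varepsilon_1<\frac16$ are therefore within $\varepsilon_0+\varepsilon_1$ of each other. They converge as $\varepsilon_0\to0$, and $\mu_n$ converges in probability to their limit. This proves (III$_{k+1}$).

**Conclusion.** The three statements hold for all $k\le T$. For $t\in\mathcal T$ and $b=\max(1,\lceil tK\rceil)$, we have $t_{b-1}\le\lfloor tL\rfloor\le t_b$. By Lemma 4, every vector in Definition 3 is computable by step-$T$ programs. The feature law therefore has a deterministic limit. ∎

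## Appendix E. Proof of Proposition 1

By Theorem 2, we may compute $f_*$ and $q_*$ for noisy SGD, sending $n\to\infty$ first and then $L\to\infty$. Write $Y$ and $Y'$ for the forward passes before and after the step, and $q_0=q_0(a,a)$.

Fix $L$. The initial output tends to zero, so $\chi\to-1$. The second pass is locally Lipschitz in $\chi$ and in the scalars $\langle\phi(Y_{l-1}),\phi(Y'_{l-1})\rangle_n$. We may replace these successively by their limits and apply the Master Theorem.

Keeping the same letters for the limiting scalar variables, we obtain

$$Y_l=Y_0+\frac1{\sqrt L}\sum_{j\le l}\xi_j,\qquad g_l=v+\frac1{\sqrt L}\sum_{j>l}\phi'(Y_{j-1})\beta_j,$$

$$Y'_l=X_l+\frac1L\sum_{j\le l}c_jg_j,\qquad X_l=Y_0+\frac1{\sqrt L}\sum_{j\le l}\xi'_j.$$

Here $Y_0$, $v$, the $\beta_j$ and the pairs $(\xi_j,\xi'_j)$ are independent centered Gaussians, with

$$\operatorname{Var}\xi'_j=\mathbb E\phi(Y'_{j-1})^2,\qquad\operatorname{Cov}(\xi_j,\xi'_j)=\rho\,\mathbb E\phi(Y_{j-1})\phi(Y'_{j-1})\ge0.$$

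The backward pass has no correction term, because $g_l$ is centered given the first forward pass. For the second forward pass, $\partial g_j/\partial\beta_l=L^{-1/2}\phi'(Y_{l-1})$ when $j<l$. The weight update and the correction term together give

$$c_l=\eta\,\mathbb E\phi(Y_{l-1})\phi(Y'_{l-1})+\rho\,\mathbb E\big[\phi'(Y_{l-1})\phi'(Y'_{l-1})\big]\,\frac1L\sum_{j<l}c_j.$$

Given $Y_0$ and all the pairs $(\xi_j,\xi'_j)$, the mean of $Y'_l$ is $X_l$. By $\phi(y)\ge y$ and Stein's lemma,

$$\mathbb E\phi(Y_l)\phi(Y'_l)\ge\mathbb E\phi(Y_l)X_l=\tfrac12\operatorname{Cov}(Y_l,X_l)\ge q_0/2.$$

By induction, $c_l\ge\eta q_0/2$ for all $l$. Since $\mathbb Evg_j=1$, the output is

$$\mathbb EvY'_L=L^{-1}\sum_jc_j\ge\eta q_0/2.$$

The conditional Jensen inequality gives $\operatorname{Var}\xi'_l\ge\mathbb E\phi(X_{l-1})^2=\frac12\mathbb EX_{l-1}^2$. With Cauchy–Schwarz,

$$\mathbb E(Y'_L)^2=\mathbb EX_L^2+\mathbb E(Y'_L-X_L)^2\ge q_0\Big(1+\frac1{2L}\Big)^L+(\mathbb EvY'_L)^2.$$

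Letting $L\to\infty$ and using $q_1(a,a)=q_0e^{1/2}$ completes the proof. ∎
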